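# Optimal Independent Noise for Log-Concave and Linearly Coupled Data: Ironing and Hidden Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Correlated attributes are often published with independent noise on each attribute. We ask which noise of given variance best resists an attacker who combines all published values through the correlation. We treat data with any log-concave density and data subject to any linear equations, in the high-accuracy limit of (ε, δ)-multi-dimensional data privacy. The main result is an ironing theorem. Replacing each density-quantile function by its least concave majorant gives a log-concave noise with no larger variance and no larger disclosure, for all these correlations at once. Among log-concave noises, the disclosure is log-convex in the quantile functions, so optimal noise design is a convex program. Uniform noise is optimal exactly when the attributes are independent and uniform, or unconstrained. For nondegenerate normal data, the optimal noise is unique, log-concave and bounded. For one linear equation with coefficients ±1 and no other prior knowledge, we find it in closed form.**

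***Index Terms*—Data privacy, correlated data, optimal noise, log-concavity, ironing, displacement convexity.**

## I. Introduction

When several attributes of one person are published, each noisy value carries information about the others. Sun *et al.* [1] measure this risk by the probability δ that an attacker who knows the correlation recovers all attributes within accuracy ε. For one attribute without side information, uniform noise minimizes this risk at high accuracy [2], [3]. The same noise is obtained in [1, Theorem 2] for attributes tied by an equation. The attacker there estimates all but one of the attributes separately and solves the equation for the last.

An attacker can do better by using every published value, and the problem then no longer separates into scalar problems. This raises a question: *what is the best independent noise against an attacker who uses the correlation fully, and does it have any structure common to all correlations?*

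There are two challenges. 1) Product densities do not form a convex set. Improving one coordinate at a time can stop at a noise that is not optimal (Remark 3). 2) The noise may be multimodal or irregular. The usual remedy, symmetric rearrangement, rearranges the data density too and so changes the correlation.

Our contributions concern log-concave data densities and linear couplings, and the leading coefficient of δ as ε → 0.

- We give one explicit operation that makes any independent noise with bounded density log-concave, without increasing its variance or its disclosure under any of these couplings (Theorem 2).
- We show that noise design is a convex program. Its solution is within a factor 1 + O(ε^{2/3}) of every independent noise at accuracy ε, including discrete noises adapted to ε (Theorems 1 and 3).
- We determine exactly when uniform noise is optimal (Theorem 4). We prove uniqueness and bounded support for positive differentiable data densities (Theorem 5), and solve the coupling $\sum\pm x_i=0$ explicitly (Theorem 6).

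Section II reviews related works and Section III states the problem. Section IV gives the general theory, and Section V describes the optimal distribution. Section VI gives numerical values and Section VII concludes.

## II. Related Works

Optimal additive noise has been studied under Fisher information [4] and under differential privacy, where log-concave noises have optimality properties of a different kind [5]. Our objective is a continuous version of the one-guess success probability. For uniformly distributed data it is, up to normalization, the exponential of maximal leakage [6]. The closest exact results that we know, besides [1]–[3], are those of Pääkkönen. They treat one scalar secret under an absolute-moment budget, either uniform on an interval [7], or uniform on consecutive integers or a biased bit [8]. Here the dimension and the log-concave density are arbitrary.

Mathematically, the objective is the integral of a supremal convolution. Melbourne [9] showed that such integrals decrease when all the functions involved are symmetrically rearranged. Our operation leaves the data density untouched and produces log-concavity. The change of variables in Lemma 2 adapts the transport method of McCann [10] and Barthe [11], and the notion of displacement convexity is McCann's. The monotonicity in Theorem 1(i) is a multivariate relative of Lehmann's comparison of log-concave location experiments [12].

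Passing to a concave majorant in quantile space is Myerson's ironing [13]. Feng *et al.* [14] use the same majorant of the density-quantile function as we do, to find the convex M-estimator of least asymptotic variance. They use its slope as a score function, whereas we use the majorant as the density-quantile function of a new noise. To our knowledge, the resulting inequality is new.

## III. Preliminaries and Problem Formulation

The data $x\in\mathbb R^N$ are published as
$$x^+=x+\theta, \tag{1}$$
where $\theta_1,\dots,\theta_N$ are independent of each other and of $x$. When densities exist, we write $f(z)=\prod_i f_i(z_i)$ and let $F_i$ be the distribution functions.

The data lie in a known subspace $E$ of dimension $k\ge1$. Affine constraints reduce to this case by translation. We assume that no coordinate vanishes identically on $E$, since such an attribute is public. A *coupling* is one of the following.

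*Definition 1 (**Probabilistic coupling**):* The data have a log-concave density $q$ on $E$. We put $\mathcal Y=\mathbb R^N$.

*Definition 2 (**Linear full coupling**):* Only $x\in E$ is known. We put $q=1$ on $E$ and $\mathcal Y=E^\perp$. If $E^\perp=\{0\}$, this point has unit mass.

We set $q=0$ off $E$ and take all log-concave functions upper semicontinuous. Every log-concave density is bounded by some $Ce^{-c|x|}$.

### A. Attack Model

The attacker knows the coupling and the noise law, and uses a measurable estimator $\hat x:\mathbb R^N\to E$. Under full coupling we require $\hat x(y+v)=\hat x(y)+v$ for $v\in E$, so that success does not depend on $x$. The disclosure probability is
$$\delta_\varepsilon=\sup_{\hat x}\Pr\{\|\hat x(x^+)-x\|_\infty\le\varepsilon\}. \tag{2}$$
Adding further independent noise cannot increase $\delta_\varepsilon$, because the attacker could add it too.

### B. Privacy Definition

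Let $K_\varepsilon=\{u\in E:\|u\|_\infty\le\varepsilon\}$, with $k$-dimensional volume $|K_\varepsilon|$.

*Definition 3 (**Disclosure coefficient**):*
$$\Lambda(f)=\int_{\mathcal Y}\operatorname*{ess\,sup}_{x\in E}\,q(x)f(y-x)\,dy. \tag{3}$$

This quantity is unchanged by translating the noise.

*Lemma 1:* (i) $\delta_\varepsilon/|K_\varepsilon|\le\Lambda(f)$, and the left side tends to $\Lambda(f)$ as $\varepsilon\to0$.

(ii) If all variances are at most $\sigma^2$, then $\|f_i\|_\infty\le C\Lambda(f)$, where $C$ depends only on $E$ and $\sigma$.

*Proof:* An estimator is determined by its values on $\mathcal Y$. Optimizing these values gives
$$\delta_\varepsilon=\int_{\mathcal Y}\sup_{a\in E}\int_{a+K_\varepsilon}q(x)f(y-x)\,dx\,dy. \tag{4}$$
The inner integral is continuous in $a$ for almost every $y$, so the choice can be made measurably from a countable set. Lebesgue's differentiation theorem and Fatou's lemma give (i).

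For (ii), choose $S\ni i$ such that the coordinate projection $P_S:E\to\mathbb R^S$ is bijective. The estimator $P_S^{-1}(x_S^+-a)$ succeeds exactly when $\theta_S\in a+P_SK_\varepsilon$. Letting $\varepsilon\to0$ at Lebesgue points $a$ gives $\Lambda(f)\ge c\prod_{j\in S}\|f_j\|_\infty$. Finally, a density of variance at most $\sigma^2$ has $\|f_j\|_\infty\ge1/(\sqrt{12}\,\sigma)$. ■

### C. Problems of Interest

We study
$$\Lambda^*(\sigma)=\inf\{\Lambda(f):\ \mathrm E\,\theta_i=0,\ \operatorname{Var}\theta_i\le\sigma^2\ \text{for all } i\}, \tag{5}$$
and call a minimizer *optimal*. We ask which noises can be discarded whatever the coupling, whether (5) is tractable, and what its solution looks like.

## IV. Log-Concave and Linearly Coupled Data Publication

### A. Ironing

A log-concave density $g$ on $\mathbb R$ with quantile function $Q$ has the *profile* $J=g\circ Q$, also called its density-quantile function. Profiles are exactly the positive concave functions on $(0,1)$, and $Q'=1/J$ determines $g$ up to translation [15]. We extend $J$ continuously to $[0,1]$. Dilating the noise by $s$ replaces $J$ by $J/s$. Hoeffding's covariance identity gives
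$$\operatorname{Var}g=\iint\frac{\min(u,v)-uv}{J(u)J(v)}\,du\,dv. \tag{6}$$
For a log-concave noise with profiles $J=(J_1,\dots,J_N)$, we also write $\Lambda(J)$.

*Definition 4 (**Ironing**):* For a bounded density $g$ on $\mathbb R$ with distribution function $G$, let
$$I_g(p)=\operatorname*{ess\,sup}_z\,[g(z)+pG(z)],\qquad \hat J_g(u)=\inf_{p\in\mathbb R}\,[I_g(p)-pu]. \tag{7}$$
The ironed density $\hat g$ is the centered log-concave density with profile $\hat J_g$. For a product density, $\hat f=\prod_i\hat f_i$.

The function $I_g$ is convex with slopes in $[0,1]$. By Legendre duality, $\hat J_g$ is the least nonnegative continuous concave function on $[0,1]$ with $g\le\hat J_g\circ G$ almost everywhere. It is therefore positive on $(0,1)$ and at most $\|g\|_\infty$. Duality also gives
$$I_{\hat g}(p)=\max_{0\le u\le1}[\hat J_g(u)+pu]=I_g(p). \tag{8}$$

### B. Privacy Analysis

Call $f$ *tame* if all $f_i$ are log-concave, or all are continuous with compact support. For tame $f$, the essential supremum in (3) is a maximum for almost every $y$. Indeed, a log-concave function is continuous on the relative interior of its support, and its boundary values are limits along segments. For log-concave $f$, only the boundary of $\operatorname{supp}q+\operatorname{supp}f$ has to be excluded.

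Call a log-concave function $q=e^{-W}$ on $\mathbb R^N$ *regular* if the Legendre transform $\varphi=W^*$ is finite and smooth, with $\nabla^2\varphi\succeq c\,\mathrm{Id}$ for some $c>0$. Then $\nabla\varphi$ is a diffeomorphism with inverse $\nabla W$. We use (3) for such $q$ without normalizing. For functions $a_i\ge0$ and nondecreasing $u_i:\mathbb R\to[0,1]$, define
$$\mathcal F(a,u)=\sum_{S\subseteq\{1,\dots,N\}}\int_{\mathbb R^N} q(\nabla\varphi(p))\det[\nabla^2\varphi(p)]_{S,S}\prod_{i\in S}a_i(p_i)\,dp_i\prod_{i\notin S}du_i(p_i),$$
where the empty determinant is 1.

*Lemma 2:* Let $q$ be regular and $f$ tame. Write $I_i=I_{f_i}$, with right derivative $I_i'$. Then
$$\Lambda(f)\ge\mathcal F\big((I_i-pI_i')_i,\,(I_i')_i\big). \tag{9}$$
If $f$ is log-concave with profiles $J_i$, then equality holds, and
$$\Lambda(J)=\max_u\,\mathcal F\big((J_i\circ u_i)_i,\,u\big). \tag{10}$$

*Proof:* *Step 1: a general lower bound.* Put $f_i(\pm\infty)=0$. We claim that for any nondecreasing $\zeta_i:\mathbb R\to[-\infty,\infty]$,
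$$\Lambda(f)\ge\mathcal F\big((f_i\circ\zeta_i)_i,\,(F_i\circ\zeta_i)_i\big). \tag{11}$$
If some $\zeta_i$ is identically $+\infty$ or identically $-\infty$, the right side is zero. Otherwise, fill in the jumps of each graph to obtain a maximal monotone curve in $\mathbb R^2$. Parametrize it as $(p_i(s_i),z_i(s_i))$ with $p_i+z_i=s_i\in\mathbb R$. Both components are nondecreasing and 1-Lipschitz.

Consider the locally Lipschitz map
$$Y(s)=\nabla\varphi(p(s))+z(s).$$
Monotonicity gives
$$\langle Y(s)-Y(\tilde s),\,p(s)-p(\tilde s)\rangle\ge c\,|p(s)-p(\tilde s)|^2.$$
So $Y(s)=Y(\tilde s)$ forces $p(s)=p(\tilde s)$, and then $z(s)=z(\tilde s)$. Hence $Y$ is injective. Expanding its Jacobian by columns gives, almost everywhere,
$$\det DY=\sum_S\det[\nabla^2\varphi(p)]_{S,S}\prod_{i\in S}p_i'\prod_{i\notin S}z_i'\ \ge0.$$
At $y=Y(s)$, take $x=\nabla\varphi(p(s))$ in the maximum. The area formula yields
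$$\Lambda(f)\ge\int q(\nabla\varphi(p(s)))\,f(z(s))\det DY(s)\,ds. \tag{12}$$
The map $s_i\mapsto p_i$ sends the measure $f_i(z_i)p_i'\,ds_i$ to $f_i(\zeta_i(p_i))\,dp_i$. It sends $f_i(z_i)z_i'\,ds_i$ to $d(F_i\circ\zeta_i)$. Thus (12) is (11).

*Step 2: the choice of $\zeta_i$.* Suppose $\zeta_i(p)$ maximizes $f_i+pF_i$. Then $F_i(\zeta_i(p))$ is a subgradient of $I_i$ at $p$. So, outside a countable set,
$$F_i\circ\zeta_i=I_i',\qquad f_i\circ\zeta_i=I_i-pI_i'.$$
To prove (9), it remains to choose maximizers monotonically.

If $f_i$ is continuous with compact support, take the smallest maximizer in the convex hull of the support. For $p<\tilde p$, adding the two optimality inequalities gives $F_i(\zeta_i(p))\le F_i(\zeta_i(\tilde p))$. If $\zeta_i(\tilde p)<\zeta_i(p)$, these two values of $F_i$ coincide. Then $\zeta_i(\tilde p)$ is a smaller maximizer at $p$, a contradiction.

If $f_i=e^{-V_i}$ is log-concave, use the maximal monotone curve $\{(p,z):p\in\partial V_i(z)\}$. Set $\zeta_i=\pm\infty$ beyond its range of $p$. Since $(f_i+pF_i)'=(p-V_i')f_i$ inside the support, $\zeta_i(p)$ is a maximizer.

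*Step 3: equality.* In the log-concave case, the convex function $z\mapsto W(y-z)+\sum_iV_i(z_i)$ attains its minimum for every $y$. A point $z$ is a minimizer exactly when $p=\nabla W(y-z)$ satisfies $p_i\in\partial V_i(z_i)$ for all $i$. Hence $Y$ is onto, and the point $x$ chosen in Step 1 attains the maximum. So (12) is an equality.

Finally, (11) with $\zeta_i=Q_i\circ u_i$ shows that $\Lambda(J)$ is at least each value in (10). The curves of Step 2 attain it. ■

*Lemma 3:* For every coupling, there is an iterated limit of regular functions $\tilde q$ along which $\Lambda_{\tilde q}(f)\to\Lambda(f)$ for every tame $f$.

*Proof:* For a full coupling, let $\gamma$ be the standard normal density on $E$, and let $q_T(x)=T^{-k}\gamma(x/T)$. Substituting $y=r+Tv$ gives
$$\Lambda_{q_T}(f)=\int_{E^\perp}\int_E\max_{w\in E}\gamma(v-w/T)\,f(r+w)\,dv\,dr.$$
For $T\ge1$, the integrand is at most $Ce^{-c|r|-c|v|}$. As $T\to\infty$, it tends to $\gamma(v)\max_wf(r+w)$. So it suffices to treat probabilistic couplings. Restricting $q$ to large balls and using monotone convergence, we may assume that its support is compact.

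Then $\varphi=(-\log q)^*$ is Lipschitz. Let $\xi$ be a symmetric random vector with a smooth compactly supported density, and put
$$\varphi_n(p)=\mathrm E\,\varphi(p+\xi/n)+|p|^2/(2n).$$
Convexity gives $\varphi_n\downarrow\varphi$. So the regular functions $q_n=e^{-\varphi_n^*}$ decrease to $q$, and $q_1$ has exponential tails. For each $y$, the functions $q_n(x)f(y-x)$ are upper semicontinuous, decrease with $n$, and vanish at infinity. Their maxima therefore converge to the maximum of the limit. Dominated convergence finishes the proof. ■

*Theorem 1 (**Hidden convexity**):* For every coupling, the following hold for log-concave noises.

(i) If $s\ge1$ and $J_i\le s\tilde J_i$ for all $i$, then $\Lambda(J)\le s^N\Lambda(\tilde J)$.

(ii) Let $f^0,f^1$ have quantile functions $Q_i^0,Q_i^1$, and let $0\le t\le1$. The noise $f^t$ with quantile functions $(1-t)Q_i^0+tQ_i^1$ is log-concave, and
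$$\Lambda(f^t)\le\Lambda(f^0)^{1-t}\Lambda(f^1)^t.$$

(iii) If profiles $J_i^n$ converge to profiles $J_i$ locally uniformly on $(0,1)$, then $\Lambda(J)\le\liminf_n\Lambda(J^n)$.

*Proof:* By Lemma 3, we may assume in (i) and (ii) that $q$ is regular. Then (i) follows from (10).

In (ii), $1/J_i^t=(1-t)/J_i^0+t/J_i^1$. A weighted harmonic mean of positive concave functions is concave, so $f^t$ is log-concave. Moreover, $J_i^t\le(J_i^0)^{1-t}(J_i^1)^t$. Apply Hölder's inequality to $\mathcal F$ for each fixed $u$ in (10), and then maximize over $u$.

For (iii), put all medians at zero. The densities then converge pointwise in the interior of the limiting support. The boundary of that support meets $y-E$ in a null set, since no coordinate is constant on $E$. So the integrand of (3) is at most the lower limit of the integrands for $J^n$, almost everywhere. Apply Fatou's lemma. ■

*Theorem 2 (**Ironing**):* Let $f_1,\dots,f_N$ be bounded densities.

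(i) Each $\hat f_i$ is the image of $f_i$ under a nondecreasing 1-Lipschitz map. Thus $\operatorname{Var}\hat f_i\le\operatorname{Var}f_i$. For finite variance, equality holds only if $f_i$ is a translate of $\hat f_i$.

(ii) For every coupling of Definitions 1 and 2,
$$\Lambda(\hat f)\le\Lambda(f).$$

*Proof:* Let $\hat Q_i$ be the quantile function of $\hat f_i$. The map $T=\hat Q_i\circ F_i$ sends $f_i$ to $\hat f_i$. It is locally absolutely continuous on $\{0<F_i<1\}$, with $T'=f_i/\hat J_{f_i}(F_i)\in[0,1]$. Writing the variance as half the mean squared difference of two independent copies gives (i).

For (ii), first let $f$ be tame and $q$ regular. By (8), the right side of (9) is the same for $f$ and $\hat f$. It equals $\Lambda(\hat f)$, so (ii) holds. Lemma 3 extends this to every coupling.

For general $f$, restrict each $f_i$ to $[-n,n]$, renormalize, and convolve with the uniform density on $[-1/n,1/n]$. The resulting noise $f^n$ is tame. By Lemma 1(i), convolution does not increase $\Lambda$, so $\limsup\Lambda(f^n)\le\Lambda(f)$. Also $f_i^n\to f_i$ almost everywhere and $F_i^n\to F_i$ uniformly.

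The concave functions $\hat J_{f_i^n}$ are uniformly bounded. Along a subsequence they converge locally uniformly on $(0,1)$ to concave functions $J_i^\infty$. Passing to the limit in $f_i^n\le\hat J_{f_i^n}\circ F_i^n$ gives $f_i\le J_i^\infty\circ F_i$ almost everywhere. Hence $\hat J_{f_i}\le J_i^\infty$. By Theorem 1(i) and (iii),
$$\Lambda(\hat f)\le\Lambda(J^\infty)\le\liminf\Lambda(\widehat{f^n})\le\limsup\Lambda(f^n)\le\Lambda(f).\qquad■$$

*Remark 1:* The ironed noise does not depend on the coupling, so the publisher need not know what the attacker knows. Log-concavity of the data cannot simply be dropped. Let $q$ be uniform on $[0,1]\cup[10,11]$ and $f$ uniform on $[0,2]\cup[10,12]$. Then $\hat f$ is uniform on an interval of length 4, and $\Lambda(\hat f)=10/8>9/8=\Lambda(f)$.

### C. Optimal Noise Design

*Theorem 3:* Fix a coupling and $\sigma>0$.

(i) Problem (5) has a log-concave solution $f^*$ with all variances equal to $\sigma^2$. It is found from the following convex program over quantile functions:
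$$\min_Q\ \log\Lambda\qquad\text{s.t.}\quad \int_0^1Q_i=0,\quad\int_0^1Q_i^2\le\sigma^2,\quad 1/Q_i'\ \text{positive and concave}. \tag{13}$$

(ii) There is a constant $C$, depending only on the coupling and $\sigma$, with the following property. For every $\varepsilon>0$, every independent noise with variances at most $\sigma^2$, with or without a density, satisfies
$$\delta_\varepsilon\ge(1-C\varepsilon^{2/3})\,|K_\varepsilon|\,\Lambda^*(\sigma).$$
The noise $f^*$ satisfies $\delta_\varepsilon\le|K_\varepsilon|\,\Lambda^*(\sigma)$.

*Proof:* Tame noises have finite $\Lambda$. By Lemma 1(ii) and Theorem 2, there is a minimizing sequence of log-concave noises with uniformly bounded profiles. A subsequence of the profiles converges locally uniformly. By (6) and Fatou's lemma, the limits are positive and have variances at most $\sigma^2$. Theorem 1(iii) shows that the limit is optimal. By Theorem 1(i), its coordinates can be dilated to variance $\sigma^2$. Theorem 1(ii) gives the convexity of (13).

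The last claim of (ii) is Lemma 1(i). For the lower bound, it suffices to treat small $\varepsilon$. The density of $\theta$ plus independent uniform noise on $[-\eta,\eta]^N$ is
$$f_\eta(z)=(2\eta)^{-N}\Pr\{\|\theta-z\|_\infty\le\eta\}.$$
For $u\in K_\varepsilon$, we have $f_{\eta+\varepsilon}(z-u)\ge(1+\varepsilon/\eta)^{-N}f_\eta(z)$.

For a probabilistic coupling, translate the data so that $q\ge e^{-b}\max q$ on $K_r$ for some $b,r>0$. Put $\lambda=\varepsilon/r$. Log-concavity gives
$$q(a+u)\ge e^{-b\lambda}\,q\big(a/(1-\lambda)\big),\qquad a\in E,\ u\in K_\varepsilon.$$
For a full coupling, the same inequality holds with $\lambda=0$.

Apply (4) to the noise $f_{\eta+\varepsilon}$, which discloses no more than $\theta$:
$$\frac{\delta_\varepsilon}{|K_\varepsilon|}\ge e^{-b\lambda}(1+\varepsilon/\eta)^{-N}\int_{\mathcal Y}\sup_{a\in E}q\big(a/(1-\lambda)\big)f_\eta(y-a)\,dy.$$
After rescaling $a$ and $y$, the integral is at least the disclosure coefficient of $f_\eta$ dilated by $1/(1-\lambda)$. That noise has variances at most $\tilde\sigma^2=(\sigma^2+\eta^2/3)/(1-\lambda)^2$. Part (i) and Theorem 1(i) give $\Lambda^*(\tilde\sigma)\ge(\sigma/\tilde\sigma)^N\Lambda^*(\sigma)$. Take $\eta=\varepsilon^{1/3}$. ■

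## V. Optimal Noise Distribution

Write $(h\star g)(y)=\max_xh(x)g(y-x)$. For a probabilistic coupling and a log-concave noise, fix $i$ and split $y=(y_i,y')$. Then
$$\Lambda(f)=\int dy'\int_{\mathbb R} h_{y'}\star f_i,\qquad h_{y'}(x_i)=\max_{x'}q(x_i,x')\prod_{j\ne i}f_j(y_j-x_j). \tag{14}$$
The *slices* $h_{y'}$ are log-concave. For log-concave $h$ on $\mathbb R$, considering level sets gives
$$\int h\star\mathbf 1_{[-a,a]}=\int h+2a\max h. \tag{15}$$

### A. When Uniform Noise Is Optimal

*Theorem 4:* Uniform noise of variance $\sigma^2$ in every coordinate solves (5) if and only if $E=\mathbb R^N$ and $q$ is either identically 1 or the uniform density on an axis-parallel box.

*Proof:* Put $L=\sqrt{12}\,\sigma$. For a box with sides $\ell_i$, (15) gives $\Lambda(f)=\prod_i(\ell_i^{-1}+\|f_i\|_\infty)$ for log-concave $f$. For $q\equiv1$, the terms $\ell_i^{-1}$ are absent. Since $\|f_i\|_\infty\ge1/L$, uniform noise is optimal in both cases.

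Conversely, suppose the uniform density $g_0$ is optimal. For $0<t<L/2$, put $a_t=L/2-t$ and
$$g_t(z)=L^{-1}\exp\big(-(|z|-a_t)_+/t\big).$$
This is a log-concave density with variance $\sigma^2+\frac2L(a_tt^2+\frac53t^3)$. By Theorem 1(i), contracting it to variance $\sigma^2$ multiplies $\Lambda$ by at most $1+O(t^2)$. So replacing $g_0$ by $g_t$ in any set of coordinates can lower $\Lambda$ by at most $O(t^2)$.

*Step 1: a probabilistic $q$ must be constant on its support.* Make the replacement in coordinate $i$ only, and let $h$ be a nonzero slice. Let $[x_-,x_+]$, possibly unbounded, be the interval where $-\log h$ has a subgradient of size at most $1/t$. The function $h\star e^{-|\cdot|/t}$ equals $h$ on this interval and decays exponentially at rate $1/t$ outside it. Its integral is therefore at most $\int h+t\,h(x_-)+t\,h(x_+)$. Since $Lg_t=e^{-|\cdot|/t}\star\mathbf 1_{[-a_t,a_t]}$, (15) gives
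$$\frac Lt\Big(\int h\star g_0-\int h\star g_t\Big)\ge2\max h-h(x_-)-h(x_+)\ge0.$$
As $t\downarrow0$, the intervals increase and cover the interior of the support of $h$. So the middle expression has a positive limit unless $h$ is constant on its support. By (14) and Fatou's lemma, almost every slice is constant on its support, for every $i$.

Let $B_\infty$ and $B_1$ be the unit balls of $\|\cdot\|_\infty$ and $\|\cdot\|_1$, and put $H=q\star\mathbf 1_{(L/2)B_\infty}$. The restriction of $H$ to a coordinate line is a multiple of $h\star g_0$ for a slice $h$. Hence $\nabla H=0$ almost everywhere in the interior of its support, where $H$ is locally Lipschitz. So $H$ is constant there. The compact convex sets
$$\{H\ge s\}=\{q\ge s\}+\tfrac L2B_\infty,\qquad0<s<\max q,$$
therefore coincide. Cancelling the cube shows that $q$ is uniform on a compact convex set $D$.

*Step 2: the shape of $D$.* Now make the replacement in all coordinates. Integrating over level sets shows that $\Lambda$ is a constant multiple of
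$$\int_0^\infty e^{-r}\,|D+a_tB_\infty+rtB_1|\,dr.$$
Volumes of Minkowski combinations are polynomials [16, Ch. 5], so this is a polynomial in $t$. Let $S_A$ be the surface area measure of $A=D+\frac L2B_\infty$. The derivative at $t=0$ is
$$\int(\|\nu\|_\infty-\|\nu\|_1)\,dS_A(\nu).$$
It is negative unless $S_A$ is carried by the vectors $\pm e_i$. In that case $A$ is an axis-parallel box. Subtracting support functions shows that $D$ is one too. No coordinate is constant on $D$, so $E=\mathbb R^N$.

For a full coupling with $E\ne\mathbb R^N$, the computation of Step 2 applies in $E^\perp$, with $D=\{0\}$ and both balls projected onto $E^\perp$. No $e_i$ lies in $E^\perp$, so the derivative is negative and uniform noise is not optimal. ■

### B. The Probabilistic-coupled Case

*Theorem 5:* Suppose $E=\mathbb R^N$ and the log-concave density $q$ is positive and differentiable. Then (5) has exactly one solution. Its coordinates are log-concave, have variance $\sigma^2$ and have bounded support. They are even if $q$ is symmetric about a point.

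*Proof:* Let $f$ be any log-concave noise, and let $\Lambda_s$ be its coefficient after coordinate $i$ is dilated by $s$. We first show that, for some $c_0>0$,
$$\Lambda_s\le\big(1-c_0(s-1)\big)\Lambda_1,\qquad1\le s\le2. \tag{16}$$
By (14),
$$\Lambda_s=\iint\max_xh_{y'}(x)\,f_i(v-x/s)\,dv\,dy'.$$
For $s\ge1$, the integrand is at most $Ce^{-c|v|-c|y'|}$. Dominated convergence gives $\Lambda_s\to\int\max h_{y'}\,dy'$ as $s\to\infty$.

Each slice $h$ is positive. It is also differentiable, because the convex function $-\log h$ is touched from above at every point by a differentiable function, obtained by freezing the maximizer $x'$ in (14). Let $x_0$ be a mode of $h$. Then
$$\max_xh(x)f_i(v-x)\ge h(x_0)f_i(v-x_0).$$
The inequality is strict whenever $f_i(v-x_0)=0$ or $f_i'(v-x_0)\ne0$, and this happens on a set of positive measure. Hence $\Lambda_1>\lim_{s\to\infty}\Lambda_s$. Since $\Lambda_s$ is convex in $s$ by Theorem 1(ii), (16) follows.

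By (16), every log-concave solution has all variances equal to $\sigma^2$. If $f$ is any solution, then $\hat f$ is also one, so Theorem 2(i) forces $f=\hat f$. If there were two solutions, their quantile midpoint would be a solution by Theorem 1(ii). It would have variance below $\sigma^2$ in some coordinate, by strict convexity of $\int Q_i^2$. This proves uniqueness, and evenness follows by reflection.

Suppose $f_i$ has unbounded support, and let $\tau=\Pr\{|\theta_i|>R\}>0$. Condition $\theta_i$ on $|\theta_i|\le R$, then dilate it by $s=1+2\tau/c_0$. For large $R$, its second moment is at most
$$s^2\,\frac{\sigma^2-\tau R^2}{1-\tau}\le\sigma^2.$$
The new density is at most $1/(1-\tau)$ times the dilated one. By (16), its coefficient is at most $\frac{1-2\tau}{1-\tau}\Lambda^*<\Lambda^*$. After centering, this is a contradiction. ■

*Remark 2:* Theorems 4 and 5 apply to every nondegenerate normal distribution. For such data, none of the uniform, Gaussian and Laplace mechanisms is optimal.

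### C. The Full-coupled Case

*Theorem 6:* Let $N\ge2$, and consider the full coupling $\sum_i\pm x_i=0$ with any fixed signs. The unique solution of (5) has, in every coordinate, the density
$$g^*(z)\propto(R^2-z^2)_+^{1/(N-1)},\qquad R^2=\frac{3N-1}{N-1}\,\sigma^2.$$
Moreover,
$$\Lambda^*(\sigma)=\frac{2N^{3/2}}{3N-1}\,g^*(0)^{N-1}.$$

*Proof:* Reflect coordinates so that all signs are positive. We use the Prékopa–Leindler inequality: if $m(\frac1N\sum z_i)\ge\prod_i\phi_i(z_i)^{1/N}$ for nonnegative measurable functions, then $\int m\ge\prod_i(\int\phi_i)^{1/N}$. For log-concave $f$, it gives
$$\Lambda(f)=\sqrt N\int\max_{\sum z_i=Nt}\ \prod_if_i(z_i)\,dt\ \ge\ \sqrt N\prod_i\|f_i\|_N. \tag{17}$$
Equality holds when all $f_i$ coincide, since the maximum is then attained at $z_i=t$.

The next step is the known maximization of Rényi entropy under a variance constraint [17]. Put $w=(R^2-z^2)_+$. A beta integral shows that $g^*$ has variance $\sigma^2$. For feasible $f_i$, Hölder's inequality gives
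$$\|w\|_{N/(N-1)}\|f_i\|_N\ge\int wf_i\ge R^2-\sigma^2,$$
with equality throughout exactly when $f_i=g^*$. So $g^*$ is the only optimum among log-concave noises. By Theorem 2, every solution irons to it, and the equality case of Theorem 2(i) gives uniqueness. Finally, $\int(g^*)^N=g^*(0)^{N-1}(1-\sigma^2/R^2)$. ■

*Remark 3:* For $x_1=x_2$, the optimal noise is the Epanechnikov density. For $x_1+x_2=x_3$, it is the semicircle density. In the first case, if $\theta_2$ is uniform and $f_1$ is log-concave, then (15) gives $\Lambda=\sqrt2\,(\|f_1\|_\infty+1/L)/2$. So uniform noise cannot be improved by changing only one coordinate, although it is not optimal.

## VI. Numerical Results

All values below come from closed formulas.

*1) Full coupling:* Table I uses the equality case of (17), with $\sigma=1$. The order of uniform and Gaussian noise depends on the coupling.

TABLE I. Disclosure coefficient $\Lambda$

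| Coupling | Laplace | Uniform | Gaussian | Optimal |
|---|---|---|---|---|
| $x_1=x_2$ | 0.500 | 0.408 | 0.399 | 0.379 |
| $x_1+x_2=x_3$ | 0.289 | 0.144 | 0.159 | 0.132 |

The loss from uniform noise is unbounded in general. For $x_1=\dots=x_N$, projecting the cube gives $\Lambda=\sqrt N/L$, while Gaussian noise gives $1/(\sqrt{2\pi}\,\sigma)$. The ratio is $\sqrt{\pi N/6}$.

*2) Probabilistic coupling:* Uniform noise has $I_i(p)=1/L+p_+$. For normal data with covariance $\Sigma$, Lemma 2 then gives
$$\Lambda=\sum_SL^{-|S|}(2\pi)^{-(N-|S|)/2}\sqrt{\det\Sigma_{S,S}/\det\Sigma}.$$
Take two standardized attributes with the correlation $0.612$ reported in [1], and $\sigma^2=1/4$. Uniform noise gives $\Lambda=1.117$. Gaussian noise gives $(2\pi)^{-1}\det(\Sigma^{-1}+4\,\mathrm{Id})^{1/2}=0.877$. By Theorem 5, the optimum is strictly smaller still.

## VII. Conclusion

For log-concave and linearly coupled data, ironing reduces the high-accuracy design of independent noise to log-concave noise, and the reduced problem is convex. Uniform noise is optimal only when the attributes are independent and uniform, or unconstrained.

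Our results do not cover nonlinear couplings or dependent noise. At a fixed accuracy ε they give near-optimality, not an exact optimum. Whether the optimal noise is unique for every linear full coupling also remains open.

## References

[1] M. Sun, C. Zhao, J. He, P. Cheng, and D. E. Quevedo, "Privacy-preserving correlated data publication: Privacy analysis and optimal noise design," *IEEE Trans. Netw. Sci. Eng.*, doi:10.1109/TNSE.2020.3044590.

[2] J. He, L. Cai, and X. Guan, "Preserving data-privacy with added noises: Optimal estimation and privacy analysis," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] J. He, L. Cai, C. Zhao, P. Cheng, and X. Guan, "Privacy-preserving average consensus: Privacy analysis and algorithm design," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, no. 1, pp. 127–138.

[4] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," *Automatica*, vol. 99, 2019.

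[5] J. Awan and A. Ramasethu, "Optimizing noise for f-differential privacy via anti-concentration and stochastic dominance," arXiv:2308.08343.

[6] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] J. Pääkkönen, "Uniform noise minimises maximal leakage under an absolute-moment budget: A Hartley-type law," arXiv:2612.01399.

[8] J. Pääkkönen, "Optimal additive integer masks for one-guess vulnerability under an absolute-moment budget," arXiv:2611.16066.

[9] J. Melbourne, "Rearrangement and Prékopa–Leindler type inequalities," arXiv:1806.08837.

[10] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[11] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[12] E. L. Lehmann, "Comparing location experiments," *Ann. Statist.*, vol. 16, 1988.

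[13] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[14] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688.

[15] S. G. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, vol. 24, 1996.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[17] E. Lutwak, D. Yang, and G. Zhang, "Cramér–Rao and moment-entropy inequalities for Rényi entropy and generalized Fisher information," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
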